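\documentclass[1p,final]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ql}{\overline{\mathbb{Q}}_{\ell}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eu}{\operatorname{eu}}
\newcommand{\IC}{\operatorname{IC}}
\newcommand{\pH}{{}^{p}\!H}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fS}{\mathfrak{S}}

\begin{document}

\begin{frontmatter}

\title{Optimality of the Weil bound for codebooks from characters on a fixed algebraic variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

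\begin{abstract}
Fix a morphism over $\F_q$ from a variety of dimension $k\geq 1$ to a connected commutative algebraic group of dimension $n>k$. Over each extension $\F_{q^r}$, evaluating all characters of the group on the points of the variety gives an $(N,K)$ codebook. We prove that, for every $\epsilon>0$ and all $r$ in an infinite set with bounded gaps, its maximum cross-correlation amplitude is at least $(\lceil n/k\rceil-1-\epsilon)/\sqrt{K}$. This matches the Weil bound on the line, whereas the Welch and Levenshtein bounds give a constant of order only $\sqrt{n/k}$. The constant doubles for additive characters in characteristic two when $k$ is odd, and it improves to $n-k$ for multiplicative characters. Consequently, a family which is nearly optimal as $r$ runs through all degrees has $n\leq 2k$. For multiplicative characters it has $n=k+1$, as in Heng's codebooks from generalized Jacobi sums.
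\end{abstract}

\end{frontmatter}

\section{Introduction}

An $(N,K)$ codebook $\cC$ is a list of $N$ unit vectors $\mathbf{c}_0,\ldots,\mathbf{c}_{N-1}$ in $\mathbb{C}^K$. In signal design and compressed sensing one wants $N$ to be large and the maximum cross-correlation amplitude
$$I_{\max}(\cC)=\max_{i\neq j}|\mathbf{c}_i\mathbf{c}_j^{H}|$$
to be small. Two lower bounds are commonly used as benchmarks.

\begin{lem}[Welch and Levenshtein bounds]\label{lem-bounds}\cite{W,L}
If $N\geq K$, then
$$I_{\max}(\cC)^2\geq\frac{N-K}{(N-1)K}.$$
For a complex codebook with $N>K^2$, and for a real codebook with $N>K(K+1)/2$, we have respectively
$$I_{\max}(\cC)^2\geq\frac{2N-K^2-K}{(N-K)(K+1)},\qquad
I_{\max}(\cC)^2\geq\frac{3N-K^2-2K}{(N-K)(K+2)}.$$
\end{lem}

\begin{defn}\cite{H}
A sequence of codebooks is nearly optimal if the ratio of $I_{\max}$ to the applicable lower bound of Lemma \ref{lem-bounds} tends to $1$.
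\end{defn}

Many good codebooks are obtained by evaluating all characters of a commutative algebraic group of dimension $n$ on a variety of dimension $k$. Their size is of order $K^{\alpha}$, where $\alpha=n/k$. We recall some examples.
\begin{enumerate}
\item[$\diamondsuit$] Heng \cite{H}, extending \cite{HDY}, evaluated multiplicative characters on a trace hyperplane in a product of finite fields. The correlations are generalized Jacobi sums, $n=k+1$, and the codebooks are nearly optimal. A version over Galois rings is given in \cite{XMWF}.
\item[$\diamondsuit$] The functions $\lambda_1(x-a_1)\cdots\lambda_n(x-a_n)$, with multiplicative characters $\lambda_i$, give $\sqrt{K}I_{\max}\leq\alpha-1+o(1)$ by the Weil bound \cite[Theorem 5.41]{LN}. Here $k=1$.
\item[$\diamondsuit$] The duals of the binary BCH codes give real codebooks with $k=1$ and $\sqrt{K}I_{\max}\leq 2(\alpha-1)$, by the Carlitz--Uchiyama bound \cite[Theorem 5.38]{LN}.
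\end{enumerate}
The general lower bounds are far below the last two values when $\alpha$ is large. The higher-order Welch bounds give $\sqrt{K}I_{\max}\geq (j!)^{1/(2j)}-o(1)$ for integers $j<\alpha$. This is of order $\sqrt{\alpha}$, as are the higher Levenshtein bounds and the rank bound of Alon \cite{A}. See \cite{NNW} for this gap in the setting of incoherent matrices.

The generalized Jacobi sums show that a variety of large dimension can have very small character sums. This raises two questions. Can a well chosen variety of higher dimension beat the Weil bound? Can the hyperplane in \cite{H} be replaced by a variety of higher codimension without losing near optimality?

The purpose of this paper is to answer both questions negatively for every fixed variety and group, considered over all extensions $\F_{q^r}$. We prove that $\limsup_{r\to\infty}\sqrt{K}I_{\max}$ is at least
\begin{enumerate}
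\item[(1)] $\lceil n/k\rceil-1$ for every connected commutative algebraic group;
\item[(2)] $2(\lceil n/k\rceil-1)$ for additive characters in characteristic two, if $k$ is odd;
\item[(3)] $n-k$ for multiplicative characters.
\end{enumerate}
No assumption is made on the degree or the singularities of the variety. Theorem \ref{th-main} is the precise statement, and the three examples above attain these constants. Statements (2) and (3) become false if $\limsup$ is replaced by $\liminf$.

Our main tools are the generic vanishing theorem of Forey, Fres\'an and Kowalski \cite{FFK} and the Mellin transform of Gabber and Loeser \cite{GL}. For curves, the mechanism behind (1) is classical: effective divisors of degree larger than the degree of the $L$-functions are equidistributed. We replace divisors by exterior powers, which are used for subvarieties of abelian varieties in \cite{JKLM}. Moments are also used to study Frobenius classes in \cite[Chapter 8]{FFK}.

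The closest earlier results known to us are lower bounds for Euler characteristics of compact complex varieties, due to Pareschi and Popa \cite{PP} and to Kr\"amer, Lehn and Maculan \cite[Appendix A]{KLM}. Theorem \ref{th-euler} below is an analogue for singular subvarieties of tori in positive characteristic. Loci like the one in its proof were studied over $\mathbb{C}$ in \cite{BLSW}.

\section{Mathematical Foundations}

A variety is a reduced quasi-projective scheme, possibly reducible. Throughout the paper, $G$ is a connected commutative algebraic group of dimension $n$, $X$ is a variety of dimension $k$ with $1\leq k<n$, and $f:X\to G$ is a morphism. All three are defined over $\F_q$, and $G$ is written additively. We put $Q=q^r$ and
$$J=\lceil n/k\rceil-1.$$
Thus $J\geq 1$ is the largest integer with $Jk<n$. Implied constants never depend on $Q$ or on a character.

\subsection{Codebooks and character sums}

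Put $N=|G(\F_Q)|$ and $K=|X(\F_Q)|$, so that $N\sim Q^n$ and $K=O(Q^k)$. When $K>0$, define
\begin{equation}\label{eqn-codebook}
\cC_r=\Big(\frac{1}{\sqrt{K}}\big(\chi(f(x))\big)_{x\in X(\F_Q)}\ :\ \chi\text{ a character of }G(\F_Q)\Big).
\end{equation}
Additive characters correspond to $G=\mathbb{G}_a^n$. Multiplicative characters, including those of products of extension fields, correspond to tori. Groups of Witt vectors and their units give characters of Galois rings.

Let $F$ be the $Q$-power Frobenius. By Lang's theorem, the map
$$\Tr_m:G(\F_{Q^m})\to G(\F_Q),\qquad g\mapsto g+Fg+\cdots+F^{m-1}g,$$
is surjective. For a locally closed subvariety $Y\subseteq X$ and a character $\chi$ of $G(\F_Q)$, let
$$S_m(Y,\chi)=\sum_{x\in Y(\F_{Q^m})}\chi(\Tr_m f(x)).$$
If $\chi$ is nontrivial, then so is $\chi\circ\Tr_m$. Hence
\begin{equation}\label{eqn-lift}
I_{\max}(\cC_{rm})\geq |S_m(X,\chi)|\,/\,|X(\F_{Q^m})|.
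\end{equation}

Fix a prime $\ell\nmid q$ and an isomorphism $\Ql\cong\mathbb{C}$. Let $\cL_\chi$ be the rank one sheaf on $G$ with trace functions $\chi\circ\Tr_m$. Cohomology is always taken over $\overline{\F}_q$. The trace formula, Deligne's theorem \cite{D} and the uniform bound on Betti numbers in \cite[Sections 1.1 and 1.6]{FFK} give the following.

\begin{lem}\label{lem-deligne}
For each $Y$ there is a constant $B$ with the following property. For all $Q$ and $\chi$, we can write
$$S_m(Y,\chi)=\sum_i b_i\omega_i^m\qquad(m\geq1),$$
where the $\omega_i$ are distinct nonzero complex numbers, the $b_i$ are nonzero integers, and $\sum_i|b_i|\leq B$.
\end{lem}

A set of positive integers has \emph{bounded gaps} if it is infinite and the differences of consecutive elements are bounded. We use the standard recurrence property of rotations of a compact group.

\begin{lem}\label{lem-recur}
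Let $u(m)=\sum_i b_iz_i^m$ be a finite sum with $|z_i|=1$. For every integer $m_0$ and every $\epsilon>0$, the set of $m\geq1$ with $|u(m)-u(m_0)|<\epsilon$ has bounded gaps.
\end{lem}

\subsection{Generic vanishing}

We use the basic theory of perverse sheaves and weights in \cite{BBD}. We write $\eu(A)=\sum_i(-1)^i\dim H^i_c(G,A)$. A statement holds for \emph{generic} $\chi$ if it fails for only $O(Q^{n-1})$ characters of $G(\F_Q)$.

\begin{lem}\label{lem-gv}\cite[Theorem 2.1 and Chapter 3]{FFK}
Let $A$ be a perverse sheaf on $G$. There is an integer $d(A)\geq0$ such that, for generic $\chi$,
$$H^i_c(G,A\otimes\cL_\chi)=H^i(G,A\otimes\cL_\chi)=0\qquad(i\neq0),$$
and $H^0_c(G,A\otimes\cL_\chi)\to H^0(G,A\otimes\cL_\chi)$ is an isomorphism of spaces of dimension $d(A)$.
\end{lem}

If $A$ is pure of weight $w$, then the Frobenius eigenvalues on this space have modulus $Q^{w/2}$, by \cite{D}. If $G$ is a torus, then $\cL_\chi$ is tame, and hence $d(A)=\eu(A)$ by \cite{I}.

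\subsection{The Mellin transform}

Let $T$ be a torus over $\overline{\F}_q$ with cocharacter lattice $\Lambda$. Fix a generator of $\mathbb{Z}_\ell(1)$. The completed local ring of the space of tame characters of $T$ at the trivial character is then identified with the completion $R_T$ of $\Ql[\Lambda]$ at its augmentation ideal. It is a regular local ring of dimension $\dim T$.

Let $\gamma_\nu\in R_T$ be the image of $\nu\in\Lambda$. For a nonzero integer $a$, the element $\gamma_{a\nu}-1$ is a unit multiple of $\gamma_\nu-1$. If $T_0$ is a subtorus with lattice $\Lambda_0$, then the elements $\gamma_\nu-1$ with $\nu\in\Lambda_0$ generate a prime ideal of height $\dim T_0$, with quotient ring $R_{T/T_0}$.

Let $\mathbb{L}$ be the tautological rank one local system. The Mellin transforms of a constructible complex $A$ are $\cM_!(A)=R\Gamma_c(T,A\otimes\mathbb{L})$ and $\cM_*(A)=R\Gamma(T,A\otimes\mathbb{L})$, with scalars extended to $R_T$.

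\begin{lem}\label{lem-mellin}\cite[Section 3]{GL}
The functors $\cM_!$ and $\cM_*$ are triangulated and take values in perfect complexes over $R_T$. For the quotient $\pi:T\to T'$ by a subtorus, the projection formula gives
$$\cM_!(A)\otimes^{L}R_{T'}=\cM_!(R\pi_!A),\qquad \cM_*(A)\otimes^{L}R_{T'}=\cM_*(R\pi_*A),$$
compatibly with the maps that forget supports. In particular, the fibre of $\cM_!(A)\to\cM_*(A)$ at the maximal ideal is $R\Gamma_c(T,A)\to R\Gamma(T,A)$.
\end{lem}

All fibres are derived fibres. A perfect complex over a local ring is represented by a complex of free modules placed in the degrees where its closed fibre has cohomology.

\section{The leading eigenvalues of the character sums}

In our statements about $X$ in this section, we assume that there is a constant $B$ such that
\begin{equation}\label{eqn-bounded}
|S_m(X,\chi)|\leq BQ^{mk/2}\quad\text{for all $Q$, all $m\geq1$ and all nontrivial $\chi$.}
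\end{equation}
The opposite case is easy and is treated in Section 4. We first show that, for generic $\chi$, the eigenvalues of modulus $Q^{k/2}$ all occur with the same sign. We then bound their number from below.

For $0\leq i,j\leq J$ and locally closed $Y,Y'\subseteq X$, define
$$R_{i,j}(Y,Y')=\{(\mathbf{x},\mathbf{y})\in Y^i\times Y'^j: f(x_1)+\cdots+f(x_i)=f(y_1)+\cdots+f(y_j)\}.$$

\begin{lem}\label{lem-dim}
We have $\dim R_{i,j}(Y,Y')\leq (i+j)k/2$.
\end{lem}

\begin{proof}
It suffices to treat $Y=Y'=X$. By the orthogonality of characters and (\ref{eqn-bounded}),
$$|R_{i,j}(X,X)(\F_Q)|=\frac1N\sum_\chi S_1(X,\chi)^i\,\overline{S_1(X,\chi)}^{\,j}
=O\big(Q^{(i+j)k-n}+Q^{(i+j)k/2}\big).$$
The second term dominates because $Jk<n$. Now apply the Lang--Weil estimate over fields on which all components are defined.
\end{proof}

We normalize the sums by $p_m(Y)=(-1)^kQ^{-mk/2}S_m(Y,\chi)$, regarded as a function of $\chi$.

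\begin{lem}\label{lem-sign}
For each $Y$ there is an integer $d(Y)\geq0$ with the following property. For generic $\chi$, there are numbers $z_1,\ldots,z_{d(Y)}$ of modulus one such that, uniformly for $m\geq1$,
\begin{equation}\label{eqn-power}
p_m(Y)=z_1^m+\cdots+z_{d(Y)}^m+O(Q^{-m/2}).
\end{equation}
\end{lem}

\begin{proof}
Let $A=R(f|_Y)_!\Ql[k]$. Since $\dim R_{1,1}(Y,Y)\leq k$, the points of $G$ whose fibre in $Y$ has dimension at least $e$ form a set of dimension at most $k-2e$. Hence the support of $R^a(f|_Y)_!\Ql$ has dimension at most $k-a$. This means that $\pH^i(A)=0$ for $i>0$.

The complex $A$ has weights at most $k$, so $\pH^i(A)$ has weights at most $k+i$ \cite[5.4.1]{BBD}. Consider the graded pieces of the weight filtrations of the $\pH^i(A)$. The only one of weight at least $k$ is the weight $k$ piece $P_Y$ of $\pH^0(A)$. Applying Lemma \ref{lem-gv} and the trace formula to every piece gives (\ref{eqn-power}). Here $d(Y)=d(P_Y)$, and the $Q^{k/2}z_i$ are the eigenvalues on $H^0_c(G,P_Y\otimes\cL_\chi)$.
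\end{proof}

Call an open subset $U\subseteq X$ \emph{good} if it is smooth, affine and absolutely irreducible of dimension $k$, and $f|_U$ has finite fibres. By Lemma \ref{lem-dim}, every absolutely irreducible component of dimension $k$ contains a good open subset. For good $U$, the map
\begin{equation}\label{eqn-middle}
R(f|_U)_!\Ql[k]\longrightarrow R(f|_U)_*\Ql[k]
\end{equation}
is a map of perverse sheaves. Its image is pure of weight $k$ and its kernel has smaller weights \cite[Sections 4.1 and 5.3]{BBD}. Thus its image is $P_U$.

\subsection{Sums over products of extension fields}

For $\sigma$ in the symmetric group $\fS_j$, let $m_1,\ldots,m_t$ be its cycle lengths. Define $e_0(Y)=1$ and
\begin{equation}\label{eqn-e}
e_j(Y)=\frac{1}{j!}\sum_{\sigma\in\fS_j}\sgn(\sigma)\,p_{m_1}(Y)\cdots p_{m_t}(Y).
\end{equation}
This is Newton's formula for an elementary symmetric function. By (\ref{eqn-power}), for generic $\chi$ the value $e_j(Y)$ differs by $O(Q^{-1/2})$ from the $j$-th elementary symmetric function of $z_1,\ldots,z_{d(Y)}$.

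Let $Y^\sigma$ be the set of $\mathbf{x}\in Y(\overline{\F}_q)^j$ with $Fx_a=x_{\sigma(a)}$ for all $a$. Put $s(\mathbf{x})=\sum_a f(x_a)$. Choosing a coordinate $c_i$ in each cycle identifies $Y^\sigma$ with $Y(\F_{Q^{m_1}})\times\cdots\times Y(\F_{Q^{m_t}})$, and then
$$s(\mathbf{x})=\Tr_{m_1}f(c_1)+\cdots+\Tr_{m_t}f(c_t)\in G(\F_Q).$$
The fibres of $s$ are therefore analogues of the sets that define the generalized Jacobi sums of \cite{H}. Put $\eta=\sgn^{k+1}$. Since $(-1)^t=(-1)^j\sgn(\sigma)$, Equation (\ref{eqn-e}) becomes
\begin{equation}\label{eqn-e2}
e_j(Y)=\frac{(-1)^{jk}}{j!\,Q^{jk/2}}\sum_{\sigma\in\fS_j}\eta(\sigma)\sum_{\mathbf{x}\in Y^\sigma}\chi(s(\mathbf{x})).
\end{equation}

Let $i\equiv j\pmod 2$. The group $\fS_i\times\fS_j$ permutes the geometric components of $R_{i,j}(Y,Y')$ of dimension $(i+j)k/2$. Let $\mu_{i,j}(Y,Y')$ be the number of orbits on whose stabilizers the character $(\sigma,\tau)\mapsto\eta(\sigma)\eta(\tau)$ is trivial.

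We write $\langle g,h\rangle=N^{-1}\sum_\chi g(\chi)\overline{h(\chi)}$. In the limits below, $\F_Q$ runs through the fields over which the finitely many components involved are defined.

\begin{lem}\label{lem-mean}
Let $0\leq i,j\leq J$ with $i\equiv j\pmod 2$.
\begin{enumerate}
\item[(1)] We have $\langle e_i(Y),e_j(Y')\rangle\to\mu_{i,j}(Y,Y')$.
\item[(2)] Let $h$ be a fixed linear combination of $e_0(Y),\ldots,e_J(Y)$. If $h=O(Q^{-1/2})$ for generic $\chi$, then $\langle h,e_j(X)\rangle\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $\delta=(i+j)k/2$ and $R=R_{i,j}(Y,Y')$. By (\ref{eqn-e2}) and orthogonality,
$$\langle e_i(Y),e_j(Y')\rangle=\frac{Q^{-\delta}}{i!\,j!}\sum_{\sigma,\tau}\eta(\sigma)\eta(\tau)\,
\big|\{(\mathbf{x},\mathbf{y})\in Y^\sigma\times Y'^\tau:s(\mathbf{x})=s(\mathbf{y})\}\big|.$$
The last set consists of the rational points of the twist of $R$ by $(\sigma,\tau)$, and we count it by the trace formula. By Lemma \ref{lem-dim}, $H_c^{a}(R,\Ql)$ vanishes for $a>2\delta$. For $a=2\delta$ it is the permutation representation on the components of dimension $\delta$, and Frobenius acts as $Q^\delta$. The other degrees contribute $O(Q^{\delta-1/2})$, because $(\sigma,\tau)$ has finite order and commutes with Frobenius.

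The limit is thus the multiplicity of $\eta(\sigma)\eta(\tau)$ in this permutation representation. By Frobenius reciprocity, it equals $\mu_{i,j}(Y,Y')$.

(2) By (\ref{eqn-bounded}), we have $e_j(X)=O(1)$ at every nontrivial character. By (1), we have $\langle h,h\rangle=O(1)$. The generic nontrivial characters contribute $O(Q^{-1/2})$ to $\langle h,e_j(X)\rangle$. The other nontrivial characters form a proportion $O(1/Q)$, so they contribute $O(Q^{-1/2})$ by the Cauchy--Schwarz inequality. At the trivial character both functions are $O(Q^{Jk/2})$, which contributes $O(Q^{Jk-n})=O(1/Q)$.
\end{proof}

\begin{thm}\label{th-rank}
If (\ref{eqn-bounded}) holds and $U$ is good, then $d(U)\geq J$.
\end{thm}

\begin{proof}
Suppose that $d(U)<J$. The $J$-th elementary symmetric function of fewer than $J$ numbers is zero, so $e_J(U)=O(Q^{-1/2})$ for generic $\chi$. Lemma \ref{lem-mean} gives $\mu_{J,J}(U,X)=0$.

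On the other hand, the diagonal $\{(\mathbf{x},\mathbf{x}):\mathbf{x}\in U^J\}$ is a closed irreducible subvariety of $R_{J,J}(U,X)$ of dimension $Jk$. By Lemma \ref{lem-dim}, it is a component. Since $k\geq1$, its stabilizer consists of the pairs $(\sigma,\sigma)$, and $\eta(\sigma)^2=1$. Hence $\mu_{J,J}(U,X)\geq1$, a contradiction.
\end{proof}

\subsection{Real sums in odd dimension}

\begin{thm}\label{th-symp}
Assume that (\ref{eqn-bounded}) holds, $k$ is odd and $U$ is good. Suppose that $U$ has an automorphism $\iota$ over $\F_q$ with $\iota^2=\mathrm{id}$ and $f\circ\iota=-f$. Then $d(U)\geq2J$.
\end{thm}

\begin{proof}
We first show that, for generic $\chi$, the $z_i$ are the eigenvalues of a symplectic matrix. Consider the Lang cover
$$\widetilde U=\{(x,g)\in U\times G:Fg-g=f(x)\}.$$
It is smooth of dimension $k$, and $G(\F_Q)$ acts on it by translations. The involution $\tilde\iota(x,g)=(\iota x,-g)$ conjugates each translation to its inverse.

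Let $W$ be the image of $H^k_c(\widetilde U,\Ql)$ in $H^k(\widetilde U,\Ql)$. Since $k$ is odd, Poincar\'e duality gives a nondegenerate alternating form $\beta$ on $W$. It is invariant under automorphisms of $\widetilde U$, and Frobenius multiplies it by $Q^k$. Let $W_\chi$ be the isotypic part corresponding to $\cL_\chi$. The form $\beta$ pairs $W_\chi$ with $W_{\overline\chi}=\tilde\iota W_\chi$, and
$$\beta(b,\tilde\iota a)=\beta(\tilde\iota b,a)=-\beta(a,\tilde\iota b).$$
Thus $\beta(a,\tilde\iota b)$ is a symplectic form on $W_\chi$, preserved by $Q^{-k/2}$ times Frobenius.

Apply Lemma \ref{lem-gv} to the kernel, image and cokernel of (\ref{eqn-middle}). For generic $\chi$, the map that forgets supports factors as
$$H^k_c(U,f^*\cL_\chi)\twoheadrightarrow H^0_c(G,P_U\otimes\cL_\chi)\cong H^0(G,P_U\otimes\cL_\chi)\hookrightarrow H^k(U,f^*\cL_\chi).$$
Hence $W_\chi\cong H^0_c(G,P_U\otimes\cL_\chi)$, which proves the claim.

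It follows that $d(U)=2v$ is even and that $\prod_i(1+z_it)$ is a palindromic polynomial. Theorem \ref{th-rank} gives $v\geq1$. Suppose that $v<J$, and put $j=v+1$. Then $e_j(U)-e_{j-2}(U)=O(Q^{-1/2})$ for generic $\chi$. By Lemma \ref{lem-mean},
\begin{equation}\label{eqn-mu}
\mu_{j,j}(U,X)=\mu_{j-2,j}(U,X).
\end{equation}
Since $k$ is odd, $\eta$ is trivial and both sides count all orbits.

Let $\Gamma\subseteq U^2$ be the graph of $\iota$. If $C$ is a component of $R_{j-2,j}(U,X)$ of dimension $(j-1)k$, then $\Gamma\times C$ is a component of $R_{j,j}(U,X)$ of dimension $jk$. This construction is injective on orbits. Indeed, suppose that two different pairs among the first $j$ coordinates of a component each split off a factor $\Gamma$. They are disjoint, since a coordinate in one factor cannot determine a coordinate outside it. Deleting either pair therefore gives the same variety up to a permutation.

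The diagonal of $U^j$ is not obtained in this way, because its first $j$ coordinates are independent. Hence $\mu_{j,j}(U,X)>\mu_{j-2,j}(U,X)$, contrary to (\ref{eqn-mu}).
\end{proof}

\subsection{Subvarieties of tori}

Here we work over $\overline{\F}_q$. For a torus $T$, let $\cD(T)$ be the smallest triangulated category of constructible complexes which is closed under direct summands and contains the following generators. They are the complexes $Rh_*\Ql$, where $h:V\to T$ is proper and $V$ is the complement of a strict normal crossings divisor in a smooth projective variety.

By de Jong's alterations \cite{dJ} and induction on dimension, $\cD(T)$ contains $Rh_!\Ql$ for every morphism $h$ from a variety to $T$. The generators are self-dual up to shift. Hence $R\pi_!$ and $R\pi_*$ send $\cD(T)$ to $\cD(T')$ for every quotient torus $\pi:T\to T'$. By the decomposition theorem, the generators are sums of shifted simple perverse sheaves. Therefore $\cD(T)$ contains all perverse constituents of its objects.

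Call a prime ideal of $R_T$ \emph{general} if it contains no $\gamma_\nu-1$ with $\nu\neq0$.

\begin{lem}\label{lem-general}
Let $A\in\cD(T)$ and let $\fp$ be a general prime. Then $\cM_!(A)\to\cM_*(A)$ is an isomorphism at $\fp$. The $i$-th cohomology of the fibre at $\fp$ has dimension $\eu(\pH^iA)$. In particular, $\eu(A)\geq0$ if $A$ is perverse.
\end{lem}

\begin{proof}
It suffices to prove the first assertion for a generator. The local system $h^*\mathbb{L}$ is tame. Its monodromy around a boundary component is $\gamma_\nu^{\pm1}$, where $\nu$ records the orders of the coordinates of $h$ along that component. Since $h$ is proper, $\nu\neq0$. The cohomology of each boundary stalk of the direct image of $h^*\mathbb{L}$ is killed by one of these elements $\gamma_\nu-1$. They are all units at $\fp$, which proves the assertion.

If $A$ is perverse, Artin's vanishing theorem puts $R\Gamma_c(T,A)$ in degrees $\geq0$ and $R\Gamma(T,A)$ in degrees $\leq0$. The same holds for free complexes representing $\cM_!(A)$ and $\cM_*(A)$. Their common fibre at $\fp$ is thus concentrated in degree zero, and its dimension is $\eu(A)$. The general case follows by perverse truncation.
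\end{proof}

Call a closed irreducible subvariety $V\subseteq T$ \emph{nondegenerate} if $\dim\pi(V)=\min(\dim V,\dim T')$ for every quotient $\pi:T\to T'$ by a subtorus. Let $\IC_V$ be its perverse intersection complex.

\begin{thm}\label{th-euler}
If $V\subseteq T$ is nondegenerate and $\dim V\geq1$, then
$$\eu(\IC_V)\geq\dim T-\dim V.$$
\end{thm}

\begin{proof}
We use induction on the codimension. Codimension zero is covered by Lemma \ref{lem-general}, so assume $V\neq T$. By nondegeneracy, $V$ is not stable under any subtorus of positive dimension.

Put $P=\IC_V$, and let $Z$ be the support of the cone of $\cM_!(P)\to\cM_*(P)$. In degree $-\dim V$, the ordinary cohomology of $P$ is nonzero and its compactly supported cohomology is zero. Hence $Z$ is nonempty. Let $\fp$ be a minimal prime in $Z$.

\emph{Step 1: $\fp$ is the ideal of a subtorus.} The set $\{\nu:\gamma_\nu-1\in\fp\}$ is a saturated subgroup of $\Lambda$, and it is nonzero by Lemma \ref{lem-general}. It defines a subtorus $T_0$ of dimension $c\geq1$ and a prime $\fp_0\subseteq\fp$. Let $\pi:T\to T'=T/T_0$, and let $A$ be the cone of $R\pi_!P\to R\pi_*P$.

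Both $\fp$ and $\fp_0$ give general primes of $R_{T'}$. By Lemmas \ref{lem-mellin} and \ref{lem-general}, the fibre of our cone at either prime has $i$-th cohomology of dimension $\eu(\pH^iA)$. Thus $\fp_0\in Z$, so $\fp=\fp_0$. Moreover,
\begin{equation}\label{eqn-drop}
\eu(\pH^iA)>0\quad\text{for some }i.
\end{equation}

\emph{Step 2: $c=1$.} The map $\pi$ is affine and smooth with connected fibres of dimension $c$. Hence $R\pi_*P$ lies in perverse degrees $[-c,0]$, and $\pi^*(\pH^{-c}R\pi_*P)[c]$ is a subobject of $P$ \cite[4.1.1, 4.2.4 and 4.2.6]{BBD}. This subobject is zero, because $P$ is simple and $V$ is not stable under $T_0$. So $R\pi_*P$ lies in perverse degrees $[1-c,0]$. By duality, $R\pi_!P$ lies in perverse degrees $[0,c-1]$.

Localize at $\fp$. We obtain a regular local ring of dimension $c$, with maximal ideal $\mathfrak m$, and a triangle
$$M_!\longrightarrow M_*\longrightarrow C\longrightarrow M_![1].$$
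By Lemmas \ref{lem-mellin} and \ref{lem-general}, $M_!$ is a free complex in degrees $[0,c-1]$ and $M_*$ is a free complex in degrees $[1-c,0]$. Since $\fp$ is minimal in $Z$, the complex $C$ is nonzero and has cohomology of finite length. In particular, $C=R\Gamma_{\mathfrak m}C$.

The local cohomology of a free module lies in degree $c$. Hence $R\Gamma_{\mathfrak m}M_*$ lies in degrees $\geq1$, and $R\Gamma_{\mathfrak m}(M_![1])$ lies in degrees $\geq c-1$. Suppose that $c\geq2$. Then $C$ lies in degrees $\geq1$, so the map $M_*\to C$ is zero. Therefore $C$ is a direct summand of $M_![1]$, and it lies in degrees $\leq c-2$. It is also a direct summand of $R\Gamma_{\mathfrak m}(M_![1])$, so it lies in degrees $\geq c-1$. This forces $C=0$, a contradiction.

\emph{Step 3: induction.} Since $c=1$, the complexes $R\pi_!P$ and $R\pi_*P$ are perverse. Both have Euler characteristic $\eu(P)$, because ordinary and compactly supported Euler characteristics agree by Lemma \ref{lem-general}. Let $P'$ be the image of $R\pi_!P\to R\pi_*P$. By (\ref{eqn-drop}), the kernel or the cokernel has positive Euler characteristic. Thus $\eu(P')\leq\eu(P)-1$.

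The closure $V'$ of $\pi(V)$ is nondegenerate in $T'$ and has the same dimension as $V$. Over a dense open subset of $V'$, the map $\pi|_V$ is finite. After shrinking this subset, $P'$ is there the shifted local system $(\pi|_V)_*\Ql$, which contains the constant sheaf. Hence $\IC_{V'}$ is a constituent of $P'$. All constituents have nonnegative Euler characteristic, so
$$\eu(P)\geq 1+\eu(\IC_{V'})\geq 1+\dim T'-\dim V'=\dim T-\dim V.\qedhere$$
\end{proof}

\begin{cor}\label{cor-torus}
If (\ref{eqn-bounded}) holds, $G$ is a torus and $U$ is good, then $d(U)\geq n-k$.
\end{cor}

\begin{proof}
We may extend $\F_q$ so that $G$ splits. Let $V$ be the closure of $f(U)$, and let $\pi:G\to T'$ be the quotient by a subtorus, with $\dim T'=n'$. The map $\pi$ is surjective on rational points. Orthogonality on $T'(\F_Q)$ and (\ref{eqn-bounded}) give, as in Lemma \ref{lem-dim},
$$2k-\dim\pi(V)\leq\dim(X\times_{T'}X)\leq\max(2k-n',k).$$
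Thus $V$ is nondegenerate of dimension $k$. As in Step 3 above, $\IC_V$ is a constituent of $P_U$. Since $P_U\in\cD(G)$, we get $d(U)=\eu(P_U)\geq\eu(\IC_V)\geq n-k$.
\end{proof}

\section{Lower bounds for codebooks based on character sums}

After a finite extension of $\F_q$, the components of $X$ of dimension $k$ are absolutely irreducible. We assume this from now on and denote their number by $\kappa$. Then $K\sim\kappa Q^k$. Put
$$\theta_r=\sqrt{K}\,I_{\max}(\cC_r).$$

\subsection{The main theorem}

\begin{thm}\label{th-main}
Let $\cC_r$ be the codebooks in (\ref{eqn-codebook}), where $1\leq k<n$. Let $D$ be any one of the following numbers.
\begin{enumerate}
\item[(1)] $D=\lceil n/k\rceil-1$, with no further assumption.
\item[(2)] $D=2(\lceil n/k\rceil-1)$, if $k$ is odd and $X$ has an automorphism $\iota$ over $\F_q$ which preserves each component of dimension $k$ and satisfies $\iota^2=\mathrm{id}$ and $f\circ\iota=-f$. For $G=\mathbb{G}_a^n$ in characteristic two, one can take $\iota=\mathrm{id}$.
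\item[(3)] $D=n-k$, if $G$ is a torus.
\end{enumerate}
Then for every $\epsilon>0$, the set of $r$ with
$$I_{\max}(\cC_r)\geq\frac{\sqrt{\kappa}\,D-\epsilon}{\sqrt{K}}$$
has bounded gaps. In particular, $\limsup_{r\to\infty}\theta_r\geq D$.
\end{thm}

\begin{proof}
We consider the numbers $\omega_i$ of Lemma \ref{lem-deligne} for $Y=X$, and distinguish two cases.
\begin{enumerate}
\item[(a)] Suppose that $\rho=\max_i|\omega_i|>Q^{k/2}$ for some $Q=q^r$ and some nontrivial $\chi$. Then $S_m(X,\chi)=\rho^m(u(m)+o(1))$, where $u$ is as in Lemma \ref{lem-recur}. Since the $\omega_i$ are distinct, $u$ is not identically zero. Hence $|u(m)|$ is bounded away from zero on a set with bounded gaps. By (\ref{eqn-lift}), $\theta_{rm}$ tends to infinity along this set.

\item[(b)] Otherwise (\ref{eqn-bounded}) holds. Choose disjoint good open subsets $U_1,\ldots,U_\kappa$, and let $Y$ be the complement of their union. In case (2), first replace $U_i$ by $U_i\cap\iota U_i$. By Theorem \ref{th-rank}, Theorem \ref{th-symp} or Corollary \ref{cor-torus},
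$$d:=d(U_1)+\cdots+d(U_\kappa)+d(Y)\geq\kappa D.$$
Fix a large $Q=q^r$ and a nontrivial $\chi$ for which (\ref{eqn-power}) holds for all these subvarieties. Adding the resulting formulas gives
$$(-1)^kQ^{-mk/2}S_m(X,\chi)=z_1^m+\cdots+z_d^m+o(1)\qquad(m\to\infty).$$
By Lemma \ref{lem-recur} with $m_0=0$, the right-hand side is within $\epsilon/2$ of $d$ on a set with bounded gaps. We also have $|X(\F_{Q^m})|\sim\kappa Q^{mk}$. Hence (\ref{eqn-lift}) gives $\theta_{rm}\geq d/\sqrt{\kappa}-\epsilon$ for all large $m$ in this set.
\end{enumerate}
In both cases the degrees $rm$ form a set with bounded gaps.
\end{proof}

\subsection{Consequences and sharpness}

For $X=\mathbb{A}^k$ and $G=\mathbb{G}_a^n$, the theorem reads as follows.

\begin{cor}
Let $f_1,\ldots,f_n\in\F_q[x_1,\ldots,x_k]$ have arbitrary degrees, where $n>k\geq1$. Let $\epsilon>0$, and let $\psi$ be the canonical additive character of $\F_{q^r}$. For all $r$ in a set with bounded gaps,
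$$\max_{0\neq\mathbf{a}\in\F_{q^r}^n}\Big|\sum_{\mathbf{x}\in\F_{q^r}^k}\psi\big(a_1f_1(\mathbf{x})+\cdots+a_nf_n(\mathbf{x})\big)\Big|
\geq\big(\lceil n/k\rceil-1-\epsilon\big)q^{rk/2}.$$
If $q$ is even and $k$ is odd, the right-hand side can be doubled.
\end{cor}

\begin{cor}\label{cor-nearly}
Suppose that the codebooks $\cC_r$, with or without the standard basis appended, are nearly optimal as $r\to\infty$ through all positive integers. Then $n\leq2k$, so $N=O(K^2)$. If $G$ is a torus, then $n=k+1$, so $N$ has the same order as $q^rK$.
\end{cor}

\begin{proof}
Each right-hand side in Lemma \ref{lem-bounds} is at most $3/K$, and appending vectors cannot decrease $I_{\max}$. Hence $\limsup\theta_r\leq\sqrt3<2$. Parts (1) and (3) of Theorem \ref{th-main} give the conclusions.
\end{proof}

\begin{rem}
Table I shows that the constants are attained. In the first row, $a_1,\ldots,a_n\in\F_q$ are distinct and $X$ is the affine line without these points. In the second row, $q$ is even and $X$ is the affine line. In the third row, $G$ is the torus of units of a product of finite fields of total degree $n$ over $\F_q$. The upper bounds come from \cite[Theorems 5.41 and 5.38]{LN} and \cite[Theorem 3.4]{H}, respectively. Taking $\kappa$ disjoint copies of $X$ shows that the factor $\sqrt\kappa$ is also attained.

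\begin{center}
\upshape
Table I. Families attaining Theorem \ref{th-main}\\[3pt]
\begin{tabular}{ccccc}
\hline\hline
$G$ & Defining set & $k$ & $\limsup\theta_r$ & Parts\\
\hline
$\mathbb{G}_m^n$ & $(x-a_1,\ldots,x-a_n)$ & $1$ & $n-1$ & (1), (3)\\
$\mathbb{G}_a^n$ & $(x,x^3,\ldots,x^{2n-1})$ & $1$ & $2n-2$ & (2)\\
torus & units of trace one & $n-1$ & $1$ & (1), (3)\\
\hline\hline
\end{tabular}
\end{center}
\end{rem}

\begin{rem}\label{rem-degrees}
Parts (2) and (3) do not hold for all large $r$. For $q=2$ and $f(x)=(x,x^3)$, we have $\theta_r=\sqrt2$ for odd $r\geq3$ \cite{G}. Next, regard the curve $c_1+c_2=1$ in $\mathbb{G}_m^2$ over $\F_{q^2}$ as a surface in a torus of dimension four over $\F_q$. For odd $r$ its character sums are Jacobi sums over $\F_{q^{2r}}$. Thus $\theta_r\to1$ along odd $r$, although $n-k=2$.
\end{rem}

\section{Conclusions and remarks}

This paper gave lower bounds for the codebooks obtained by evaluating all characters of a commutative algebraic group on a fixed variety. The following hold when the worst case over large extension degrees is taken.
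\begin{enumerate}
\item[$\bullet$] For every integer $\alpha\geq2$, the smallest asymptotic value of $\sqrt{K}I_{\max}$ among such families with $N\asymp K^\alpha$ is $\alpha-1$. This is the value given by the Weil bound.
\item[$\bullet$] Among the binary families defined by additive characters on varieties of odd dimension, the smallest value is $2(\alpha-1)$. This is the value given by the duals of BCH codes.
\item[$\bullet$] With multiplicative characters, near optimality requires $n=k+1$, which is the case realized by the generalized Jacobi sums.
\end{enumerate}

These results do not bound arbitrary codebooks. They show that a construction from characters which beats the constant $\alpha-1$ must use special extension degrees, use only some of the characters, or let the defining data vary with the field. We do not know whether part (1) of Theorem \ref{th-main} holds for all large $r$, or whether the constant $n-k$ is valid for every group $G$.

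\end{document}
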